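# Population-Risk Curves of Overfitting Gradient Flows from One Complex-Weighted Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the conditional population-risk curve of an overfitting, nonconvex gradient flow can be recovered from the training sample at a constant multiple of the cost of training. The estimator solves one linear response equation with random complex data weights. Their law has an atom at zero, which holds observations out, while all their moments equal one, which cancels the bias caused by holding them out. One response attains uniform error $O(\sqrt{\log n/n})$, and $O(\log n)$ responses attain the optimal order $n^{-1/2}$. Averaged hold-out validation needs order $\sqrt n$ refits for that accuracy. The inputs may follow any sub-Gaussian law with squared norm $O(n)$, with no model for the labels and no independence among coordinates. The results cover mean-field networks of every fixed depth with bounded analytic activations and all layers trained. Width enters only through its logarithm.

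## 1. Introduction

How many extra training runs does it take to learn a test-error curve from the training data? When the dimension is comparable to the sample size $n$, the training loss misses the risk by a constant. The bias of $k$-fold cross-validation is then of order $1/k$, so root-$n$ accuracy takes about $\sqrt n$ refits [3]. Exact leave-one-out (LOO) takes $n$.

Song [1] replaces the $n$ deleted trajectories by $n$ linear responses along the fitted path, and compares the resulting Flow-ALO score with the conditional risk curve. Two problems remain. First, each response costs about as much as a training run when the Hessian is too large to form. Second, the rates in [1] require bounded per-observation gradients. In that case the training loss is already within $O(1/n)$ of Flow-ALO, by the response bound in [1, Theorem 4.3]. For inputs of norm $\sqrt n$, where overfitting is of constant order, the score bound of that theorem is in general of constant order too.

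We resolve both problems: Flow-ALO is root-$n$ accurate in the overfitting regime, and a single response can replace all $n$.

### 1.1. Contributions

The main result is Theorem 5.1. It recovers the whole risk curve from one response, which we call a *probe*, at the optimal rate up to the square root of a logarithm.

The probe rests on an exact identity, Proposition 3.1. The Flow-ALO equation, with general data weights in both its Hessian and its forcing, has a solution that is entire in the weights. We construct random complex weights under which the expectation of every entire function equals its value at unit weights, although a positive fraction of the weights vanish. Each held-out observation then sees, in expectation, a fit that omits it alone.

Theorem 4.2 turns this identity into a finite-sample bound for losses that are analytic only near the real axis. Theorem 4.1 shows that Flow-ALO itself has error $O(n^{-1/2})$, uniformly in dimension and width. Corollaries 5.2–5.4 treat deep networks, logistic regression over long horizons, and discrete gradient descent. Proposition 6.1 shows that the usual inexpensive estimators do not attain these rates.

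### 1.2. Problem formulation

Let $S=((x_i,y_i))_{i\le n}$, $n\ge2$, be an iid sample from $P_0$ on $\mathbb R^{d_x}\times\mathcal Y$. The parameter $\theta=(\theta_r)_{r\le m}$ has $m$ blocks. For a *vector block*, $\theta_r\in\mathbb R^{d_x}$ and we put $x_{ir}=x_i$. For a *scalar block*, $\theta_r\in\mathbb R$ and $x_{ir}=1$. Define
$$
A_i\theta=(x_{ir}^\top\theta_r)_{r\le m},\qquad A_i^\top b=(b_rx_{ir})_{r\le m},
$$
and define $A_z$ likewise for a generic $z=(x,y)$. In a network, $A_i\theta$ lists the first-layer preactivations and all remaining weights.

Given $g:\mathbb R^m\times\mathcal Y\to\mathbb R^m$, write $g_j=g(\cdot,y_j)$. The fitted path solves
$$
\dot\theta=-\lambda\theta-\frac1n\sum_{j=1}^nA_j^\top g_j(A_j\theta),\qquad 0\le t\le T,\tag{1.1}
$$
from a deterministic $\theta(0)$, with a fixed weight decay $\lambda\ge0$. Gradient flow for a loss $\phi(A_z\theta,y)$ in the metric $\sum_r\mu_r|\theta_r|^2$ is the case with components $g^{(r)}=\partial_r\phi/\mu_r$. The path $\theta^{-J}$ solves (1.1) with the terms $j\in J$ removed, and $\theta^{-i}=\theta^{-\{i\}}$.

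For an evaluation loss $\Phi$, put $\ell_i(\vartheta)=\Phi(A_i\vartheta,y_i)$ and $\mathsf R(\vartheta)=\int\Phi(A_z\vartheta,y)\,dP_0(z)$. The target, the training score and the exact LOO score are
$$
\mathsf R_S(t)=\mathsf R(\theta(t)),\qquad
\mathsf C_n^{\rm tr}(t)=\frac1n\sum_i\ell_i(\theta(t)),\qquad
\mathsf C_n^{\rm LOO}(t)=\frac1n\sum_i\ell_i(\theta^{-i}(t)).
$$

### 1.3. Related work

The deletion response is due to Luo, Ren and Barber [2] in discrete time and to Song [1] for nonconvex flows. Both propagate $n$ responses. We retain Song's division of the statistical error into response approximation, LOO fluctuation and deletion-to-full transfer.

Rahnama Rad and Maleki [4] justify approximate LOO at convex endpoints in high dimensions. The closest computational work is RandALO, by Nobel, LeJeune and Candès [5]. It estimates endpoint leverages with the real random probes of [6] and reduces the resulting bias by extrapolating in the number of probes. Its analysis gives asymptotic normality of the leverage estimates for generalized ridge models. Our cancellation holds to all orders within one probe, and our bound covers a nonconvex path.

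Several papers estimate risk along a path in the proportional regime. Patil, Wu and Tibshirani [7] prove consistency of exact LOO for least-squares gradient descent. Bellec and Tan [8] obtain root-$n$ estimators for a fixed number of iterations in Gaussian linear models; see also [9]. Han and Xu [10] allow nonconvex losses. Han and Imaizumi [11] give consistent estimators for deep networks of bounded width, with independent standardized input coordinates and single-index labels. We need none of these distributional models and no bound on width. We do require bounded loss derivatives, so our results do not contain those for least-squares or nonsmooth problems.

Imaginary noise is used to cancel Gaussian measurement-error bias by Stefanski [12] and Novick and Stefanski [13], and random phases are used for trace estimation in [14]. These are the nearest precedents we know for Proposition 3.1. Expanding around a deleted fit to gain independence is a standard method [15, 16]. The covariance identity in Section S.B is also standard; see [3, Section 2.3].

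## 2. Setup and assumptions

All losses are jointly measurable. Linear maps extend complex-linearly, and $\top$ involves no conjugation. We write $|\cdot|$ for the Euclidean norm, $|h|_\infty=\max_r|h_r|$, and $\|\theta\|=\max_r|\theta_r|$. For a scalar function $f(h,y)$, let
$$
[f]_k=\sum_{r_1,\ldots,r_k}\ \sup_{h,y}|\partial_{r_1}\cdots\partial_{r_k}f(h,y)|,\qquad [f]_0=\sup|f|.
$$
On $\mathbb C^m$, the sum runs over the $2m$ real coordinates. Fix $K\ge1$.

**Assumption 2.1 (Inputs).** Almost surely $|x|\le K\sqrt n$. Moreover, $(\mathbb E|x^\top v|^k)^{1/k}\le K\sqrt k\,|v|$ for all real $v$ and $k\ge1$.

**Assumption 2.2 (Smoothness).** We have $\lambda,\|\theta(0)\|\le K$. The field $g$ is $C^2$ in $h$, with $[g^{(r)}]_k\le K$ for all $r$ and $0\le k\le2$. The real loss $\Phi$ has a fixed extension $\Phi:\mathbb C^m\times\mathcal Y\to\mathbb C$, which is $C^3$ in the real sense, with $|\Phi(0,y)|\le K$ and $[\Phi]_k\le K$ for $1\le k\le3$.

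**Assumption 2.3 (Local analyticity).** Almost surely, for all $i$ and $t\le T$, the function $\Phi(\cdot,y_i)$ is holomorphic on $\{h:|h-A_i\theta^{-i}(t)|_\infty<1/K\}$.

For the models in Section 5, the extension is the analytic continuation with smoothly truncated arguments. The field in (1.1) is globally Lipschitz, so all paths exist.

Put $K_0=c_0K^2$, where $c_0\ge1$ is an absolute constant, and
$$
\mathcal G=\Big\{\Big\|\frac1n\sum_jx_jx_j^\top\Big\|_{\rm op}\le K_0\Big\},\qquad
\|Y\|_k=\big(\mathbb E[1_{\mathcal G}|Y|^k]\big)^{1/k}.
$$
Lemma S.1 gives $\mathbb P(\mathcal G)\ge1-e^{-n}$.

Let $\Gamma=e^{4KK_0T}$. If $Dg$ is everywhere symmetric and positive semidefinite, one may instead take $\Gamma=me^{KK_0}$. Define
$$
\Lambda=2K(1+T)\Gamma,\qquad L=\max\{4,\lceil\log(mn)\rceil\}.
$$
Throughout, $C$ denotes a power of $\Lambda$ whose exponent is an absolute constant that may change between occurrences. With the first choice of $\Gamma$, it depends only on $K$ and $T$.

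## 3. Complex-weighted responses

For $\zeta\in\mathbb C^n$, give observation $j$ the weight $1-\zeta_j$. Along the real fitted path, define
$$
H^\zeta=\lambda I+\frac1n\sum_j(1-\zeta_j)A_j^\top Dg_j(A_j\theta)A_j,
$$
$$
\dot d^\zeta=-H^\zeta d^\zeta+\frac1n\sum_j\zeta_jA_j^\top g_j(A_j\theta),\qquad d^\zeta(0)=0.\tag{3.1}
$$
The right side requires one weighted gradient and one weighted Hessian–vector product. Its cost is a constant multiple of that of (1.1) [17].

At the $i$th coordinate vector $\mathbf e_i$, the solution $d^i=d^{\mathbf e_i}$ is the Flow-ALO response. The Flow-ALO score is
$$
\widetilde{\mathsf C}_n(t)=\frac1n\sum_i\ell_i\big(\theta(t)+d^i(t)\big).
$$

We now choose $\zeta$ at random. Let $\varrho=1+1/(1+T)$ and $\kappa=(\varrho+1)/(\varrho-1)=2T+3$. Let $\mathsf u$ be the uniform law on the circle $|\xi|=\varrho$. For $0<p\le1/\kappa$, define
$$
\nu_p(d\xi)=(1-\kappa p)\,\delta_0(d\xi)+p\,\delta_1(d\xi)
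+p\Big(\kappa-\frac{\varrho^2-1}{|\xi-1|^2}\Big)\mathsf u(d\xi).\tag{3.2}
$$
Draw $\zeta_1,\ldots,\zeta_n$ iid from $\nu_p$, independently of $S$. A fraction of about $p$ of the sample receives weight zero. The probe score is
$$
\widehat{\mathsf C}_n(t)=\mathsf C_n^{\rm tr}(t)+\frac1{np}\sum_{i:\,\zeta_i=1}
\Big\{\operatorname{Re}\ell_i\big(\theta(t)+d^\zeta(t)\big)-\ell_i(\theta(t))\Big\}.\tag{3.3}
$$
Let $\widehat{\mathsf C}_{n,B}$ be the average over $B$ independent probes, and let $\mathbb E_\zeta$ denote expectation given $S$.

**Proposition 3.1 (Exact cancellation).** *The measure $\nu_p$ is a probability law. For every sample, every $i$ and $t$, and every entire function $f$ on the complexified parameter space,*
$$
\mathbb E_\zeta\big[f(d^\zeta(t))\mid\zeta_i=1\big]=f(d^i(t)).\tag{3.4}
$$

Supplement Section S.A contains the proof, which uses no bounds on the data or losses. In particular, (3.3) is exactly unbiased for Flow-ALO if the $\ell_i$ are entire. Complex values are essential to the mechanism, which requires $\mathbb E\zeta_j^2=0$.

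## 4. Approximation theory in the overfitting regime

**Theorem 4.1 (Flow-ALO under overfitting).** *Under Assumptions 2.1 and 2.2,*
$$
\Big\|\sup_{t\le T}|\widetilde{\mathsf C}_n-\mathsf C_n^{\rm LOO}|\Big\|_2
+\Big\|\sup_{t\le T}|\mathsf C_n^{\rm LOO}-\mathsf R_S|\Big\|_2\le\frac C{\sqrt n}.
$$
*The bound also holds if $\widetilde{\mathsf C}_n$ uses the $1/(n-1)$ normalization of [1].*

The proof is in Supplement Section S.B. Deleting an observation can move its own preactivations by a constant, but it moves those of each other observation by only $O(n^{-1/2})$. The response $d^i$ linearizes only the losses of the other observations.

**Theorem 4.2 (Bias and fluctuation of the probe).** *There is an absolute constant $c\ge2$ such that, under Assumptions 2.1–2.3 and*
$$
\frac Ln\le p\le\frac1{\Lambda^cL},\tag{4.1}
$$
*we have, for every $B\ge1$,*
$$
\Big\|\sup_{t\le T}|\mathbb E_\zeta\widehat{\mathsf C}_n-\widetilde{\mathsf C}_n|\Big\|_2\le\frac2n,\qquad
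\Big\|\sup_{t\le T}|\widehat{\mathsf C}_{n,B}-\mathbb E_\zeta\widehat{\mathsf C}_n|\Big\|_2\le\frac C{\sqrt{Bnp}}.
$$

The proof is in Supplement Section S.C. Holding out a fraction $p$ ordinarily causes a bias of order $p$. Here the bias is $O(1/n)$ even when $p$ is of order $1/\log n$.

## 5. Recovery of population-risk curves

**Theorem 5.1 (Risk curves from one response).** *Suppose Assumptions 2.1–2.3 and (4.1) hold. For every $B\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta-e^{-n}$,*
$$
\sup_{t\le T}\big|\widehat{\mathsf C}_{n,B}(t)-\mathsf R_S(t)\big|
\le\mathfrak r:=\frac C{\sqrt\delta}\Big(\frac1{\sqrt n}+\frac1{\sqrt{Bnp}}\Big).
$$
*On the same event, every minimizer $\hat t$ of $\widehat{\mathsf C}_{n,B}$ satisfies $\mathsf R_S(\hat t)\le\min_{t\le T}\mathsf R_S(t)+2\mathfrak r$.*

*In particular, let $n\ge\Lambda^cL^2$ and $p=1/(\Lambda^cL)$. Then one probe gives $\mathfrak r\le C\sqrt{L/(n\delta)}$, and $L$ probes give $\mathfrak r\le C/\sqrt{n\delta}$.*

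Supplement Section S.C completes the proof. The constants need not be known: the choice $p=L^{-2}$ satisfies (4.1) once $\Lambda^c\le L\le n^{1/3}$, and gives error $O(L/\sqrt n)$ with one probe.

Consider now a network of depth $\mathsf D\ge2$, with widths $m_1,\ldots,m_{\mathsf D-1}$ and $m_{\mathsf D}=1$:
$$
u^1_a=x^\top w_a,\qquad u^\ell_a=\frac1{m_{\ell-1}}\sum_bW^\ell_{ab}\,\sigma(u^{\ell-1}_b),\quad 2\le\ell\le\mathsf D.\tag{5.1}
$$
Training and evaluation use the loss $\varphi(u^{\mathsf D},y)$. All layers are trained in the mean-field metric, with $\mu_r=1/m_1$ for $w_a$ and $\mu_r=1/(m_\ell m_{\ell-1})$ for $W^\ell_{ab}$. The case $\mathsf D=2$ is the architecture of [1].

**Corollary 5.2 (Deep mean-field networks).** *Suppose Assumption 2.1 holds, together with the following conditions.*

1. *The functions $\sigma$ and $\varphi(\cdot,y)$ are real on $\mathbb R$ and holomorphic on a strip $|\operatorname{Im}u|<\rho_0$.*
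2. *The activation is bounded on the strip, and $\varphi$ is bounded on bounded subsets of the strip, uniformly in $y$.*
3. *For some $Q_0$, we have $|\varphi'(u,y)|\le Q_0(1+|u|)$ for real $u$, and $\lambda,|w_a(0)|,|W^\ell_{ab}(0)|\le Q_0$.*

*Then, for each fixed $T$ and $\mathsf D$, Theorems 4.1, 4.2 and 5.1 hold with the truncated loss of Section S.D. Their constants are independent of $n$, $d_x$ and all widths.*

Examples are the tanh, sigmoid and erf activations, with logistic loss or with squared loss and bounded labels.

**Corollary 5.3 (Long horizons for logistic regression).** *Let $m=1$ and $y\in\{\pm1\}$, and use the loss $\log(1+e^{-yh})$. Suppose Assumption 2.1 holds and $\lambda,|\theta(0)|\le K$, with $K$ fixed. There are absolute constants $c_1,c_2>0$ such that, for $T\le n^{c_1}$, one probe has uniform error*
$$
O_{\mathbb P}\big((1+T)^{c_2}\sqrt{\log n/n}\big)=o_{\mathbb P}(1).
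$$
*If $\lambda>0$ is fixed and $T=\lambda^{-1}\log n$, then*
$$
\sup_{t\ge0}|\widehat{\mathsf C}_n(t\wedge T)-\mathsf R_S(t)|=O_{\mathbb P}\big((\log n)^{c_2+1/2}/\sqrt n\big).
$$

**Corollary 5.4 (Discrete training).** *Replace (1.1) by gradient descent with predetermined positive step sizes of total length $T$ and predetermined batches $I_k$ of size at least $n/K$. Discretize (3.1) with the same Euler steps, replacing $g_j$ at step $k$ by $n|I_k|^{-1}1\{j\in I_k\}g_j$. Interpolate all paths linearly. Then Theorem 5.1 holds, with $K^2$ in place of $K$ in the constants and with the first choice of $\Gamma$.*

The three corollaries are proved in Supplement Section S.D.

## 6. Obstructions for other estimators

Let $\mathsf C_n^{\rm IJ}$ be the infinitesimal-jackknife score. It is obtained from Flow-ALO by using the full Hessian $H^0$ in place of $H^{\mathbf e_i}$.

**Proposition 6.1.** *Let $m=1$, $\lambda=0$ and $\theta(0)=0$. Let $x$ be uniform on $\{\pm1\}^n$, and let $y$ be an independent uniform sign. Both models below satisfy Assumptions 2.1–2.3 with an absolute $K$.*

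*(a) Train and evaluate with $\frac12(\tanh h-y)^2$. On $\mathcal G$, for $t\le1$ and with absolute implied constants,*
$$
\widetilde{\mathsf C}_n(t)-\mathsf C_n^{\rm tr}(t)=t+O(t^2),\qquad
\widetilde{\mathsf C}_n(t)-\mathsf C_n^{\rm IJ}(t)=t^2/2+O(t^3).
$$
*Hence $\mathsf C_n^{\rm tr}$ and $\mathsf C_n^{\rm IJ}$ are inconsistent for $\mathsf R_S$ at every sufficiently small fixed $t>0$.*

*(b) Let $g\equiv-1$ and $\Phi(h,y)=\cos h+y$ for real $h$. Choose $B$ validation sets of a common size $1\le k<n$, independently of $S$. Refit on each complement with the averaged loss, and average the validation losses. This estimator of $\mathsf R_S(1)$ has mean squared error at least an absolute constant times $(Bn)^{-2/3}$.*

The proof is in Supplement Section S.D. By (b), averaged hold-out needs $B\gtrsim\sqrt n$ for root-$n$ accuracy. No estimator improves on $n^{-1/2}$ over our class, since the case $\Phi(h,y)=y\in\{0,1\}$ is estimation of a Bernoulli mean.

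We do not show that the logarithm in the one-probe rate is necessary. The network results concern fixed horizons, and they do not cover ReLU activations or $m_\ell^{-1/2}$ scaling.

---

# Supplement

## S.A. Preliminaries and exact cancellation

Time arguments are omitted when possible. The letters $r,q,l$ index blocks.

**Lemma S.1.** *For a large enough absolute $c_0$, Assumption 2.1 gives $\mathbb P(\mathcal G^c)\le e^{-n}$.*

*Proof.* We use the standard decoupling and net argument; compare [18]. Let $X$ have rows $x_j^\top$. For $I\subset[n]$, let $X_I$ contain the rows in $I$, and let $\Pi_I$ project onto the span of the other rows. For a unit vector $a$ and a uniformly random $I$,
$$
|X^\top a|^2=\sum_ja_j^2|x_j|^2+4\,\mathbb E_I\langle X_I^\top a_I,X_{I^c}^\top a_{I^c}\rangle .
$$
Hence
$$
\|X\|_{\rm op}^2\le K^2n+4\|X\|_{\rm op}\max_I\|X_I\Pi_I\|_{\rm op}.
$$
For an absolute $c'$, every unit $v$ satisfies $\mathbb E\exp\{(x^\top v)^2/(c'K^2)\}\le e$. Therefore $\mathbb P(|X_Iv|^2>5c'K^2n)\le e^{-4n}$. Given $X_{I^c}$, the unit sphere in the range of $\Pi_I$ has a $1/2$-net of at most $5^n$ points. A union bound over these points and over $I$ gives $\max_I\|X_I\Pi_I\|_{\rm op}\le2K\sqrt{5c'n}$, except with probability $10^ne^{-4n}\le e^{-n}$. Solving the quadratic inequality proves the lemma. ∎

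On $\mathcal G$, for every block $r$ and all complex $v$ and $b$,
$$
\sum_j|x_{jr}^\top v|^2\le K_0n|v|^2,\qquad \Big|\sum_jb_jx_{jr}\Big|\le\sqrt{K_0n}\,|b|.\tag{S.1}
$$
Let $\mathcal G_i\supset\mathcal G$ be the corresponding event with $x_i$ omitted from the sum, and let $S_{-i}$ be the sample without observation $i$. Suppose $w$ and $Y$ are functions of $(S_{-i},\zeta)$, and $|w|\le Y$ on $\mathcal G_i$. Conditioning on $(S_{-i},\zeta)$ gives
$$
\|x_{ir}^\top w\|_k\le2K\sqrt k\,(\mathbb E|Y|^k)^{1/k}.\tag{S.2}
$$
For a family of at most $mn$ random variables, bounding the maximum by the sum of $2L$th powers gives
$$
\big\|\max_\alpha|Y_\alpha|\big\|_{2L}\le e\max_\alpha\|Y_\alpha\|_{2L}.\tag{S.3}
$$

Call a continuous operator path *admissible* if it has the form
$$
H(t)=\lambda I+\frac1n\sum_{j\in J}w_jA_j^\top M_j(t)A_j,
$$
where $\|n^{-1}\sum_{j\in J}x_jx_j^\top\|_{\rm op}\le K_0$, each $|w_j-1|\le\varrho$, and each $M_j(t)$ is an average of values of $Dg_j$. Its propagator solves $\partial_tU(t,s)=-H(t)U(t,s)$ with $U(s,s)=I$.

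**Lemma S.2.** *There are deterministic nonnegative matrices $(N_{rq})$ and $(\Gamma_{rq})$, with row sums at most $4KK_0$ and $\Gamma$ respectively, such that every admissible path satisfies*
$$
\|H_{rq}(t)\|_{\rm op}\le N_{rq},\qquad\|U_{rq}(t,s)\|_{\rm op}\le\Gamma_{rq},\qquad0\le s\le t\le T.
$$

*Proof.* Since $|w_j|\le3$, the inequalities (S.1) restricted to $J$ allow
$$
N_{rq}=\lambda1\{r=q\}+3K_0\sup|\partial_qg^{(r)}|.
$$
The iterated-integral series for $U$ then allows $\Gamma_{rq}=(e^{TN})_{rq}$.

In the positive semidefinite case, $0\preceq M_j\preceq KI$ and $\operatorname{Re}w_j\ge1-\varrho$. Thus $\operatorname{Re}v^*Hv\ge-(\varrho-1)KK_0|v|^2$. Since $(\varrho-1)T\le1$, we may take $\Gamma_{rq}=e^{KK_0}$. ∎

Suppose $\dot v=-Hv+f$ and $v(0)=0$, with $H$ admissible. Variation of constants gives $\sup_t|v_r|\le\sum_q\Gamma_{rq}\int_0^T|f_q|\,ds$. Because the $\Gamma_{rq}$ are deterministic, it follows that
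$$
\sup_t(\|v\|+\|\dot v\|)\le C\sup_t\|f\|,\qquad
\max_r\Big\|\sup_t|v_r|\Big\|_k\le C\sup_t\max_r\|f_r\|_k.\tag{S.4}
$$
The second inequality needs admissibility only on $\mathcal G$.

We record three consequences of the assumptions.

- By (1.1), $\|\theta^{-J}\|+\|\dot\theta^{-J}\|\le C\sqrt n$ almost surely.
- By (S.1), this improves to $C$ on $\mathcal G$, and also on $\mathcal G_i$ when $i\in J$.
- For $i\notin J$, the difference $\theta^{-(J\cup\{i\})}-\theta^{-J}$ solves a linear equation with a secant generator, admissible on $\mathcal G$, and forcing of norm at most $K^2/\sqrt n$. The response $d^i$ also has an admissible generator and this forcing bound.

Hence, on $\mathcal G$,
$$
\|\theta^{-(J\cup\{i\})}-\theta^{-J}\|+\|\dot\theta^{-(J\cup\{i\})}-\dot\theta^{-J}\|+\|d^i\|\le C/\sqrt n.\tag{S.5}
$$

Put $b_j^\zeta=g_j(A_j\theta)+Dg_j(A_j\theta)A_jd^\zeta$. Subtracting two instances of (3.1) gives the exact identity
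$$
\frac d{dt}(d^{\zeta'}-d^\zeta)=-H^\zeta(d^{\zeta'}-d^\zeta)+\frac1n\sum_j(\zeta'_j-\zeta_j)A_j^\top b_j^{\zeta'}.\tag{S.6}
$$

*Proof of Proposition 3.1.* The function $(\varrho^2-1)/|\xi-1|^2$ is the Poisson kernel of the disc of radius $\varrho$ at the point $1$. It is at most $\kappa$, so $\nu_p\ge0$. For an entire function $F$ of one variable, the mean-value and Poisson formulas give
$$
\int F\,d\nu_p=(1-\kappa p)F(0)+pF(1)+p\{\kappa F(0)-F(1)\}=F(0).
$$
Taking $F=1$ shows that $\nu_p$ has mass one.

The coefficients of the linear equation (3.1) are affine in $\zeta$. Its Picard iterates are therefore polynomials in $\zeta$, and they converge locally uniformly. Thus $\zeta\mapsto f(d^\zeta(t))$ is entire. Integrating the coordinates $j\ne i$ one at a time sets each of them to zero, which gives (3.4). ∎

## S.B. Proofs for Flow-ALO under overfitting

Fix $i$ and put $\Delta^i=\theta^{-i}-\theta$. For a random parameter vector $v$, define
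$$
\mathsf a_k(v)=\max_{j\ne i,\ r}\|x_{jr}^\top v_r\|_k .
$$

**Lemma S.3.** *For $k\in\{2,2L\}$ and every $r$,*
$$
\Big\|\sup_t|\Delta^i_r-d^i_r|\Big\|_k\le C\sqrt k/n.
$$
*Moreover, $\mathsf a_{2L}(\Delta^i(t))+\mathsf a_{2L}(d^i(t))\le C\sqrt{L/n}$ for every $t\le T$.*

*Proof.* Let
$$
V(\vartheta)=\lambda\vartheta+\frac1n\sum_{j\ne i}A_j^\top g_j(A_j\vartheta),\qquad f=\frac1nA_i^\top g_i(A_i\theta).
$$
Then $\dot\Delta^i=V(\theta)-V(\theta^{-i})+f$ and $\dot d^i=-DV(\theta)d^i+f$.

Write $\mathcal E(\vartheta,v)=V(\vartheta+v)-V(\vartheta)-DV(\vartheta)v$. On $\mathcal G$, Taylor's formula and (S.1) give
$$
|\mathcal E_r(\vartheta,v)|\le\sqrt{K_0/n}\sum_{q,l}\sup|\partial_q\partial_lg^{(r)}|
\Big(\sum_{j\ne i}|x_{jq}^\top v_q|^2|x_{jl}^\top v_l|^2\Big)^{1/2}.
$$
The inequalities of Minkowski and Hölder imply
$$
\|\mathcal E_r(\vartheta,v)\|_k\le C\,\mathsf a_{2k}(v)^2,\qquad k\ge2.\tag{S.7}
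$$
If $\|v\|\le C/\sqrt n$ on $\mathcal G$, then $\sum_j|x_{jl}^\top v_l|^2\le C$. Bounding the other factor by its maximum over $j\ne i$ and using (S.3), we also obtain
$$
\|\mathcal E_r(\vartheta,v)\|_{2L}\le Cn^{-1/2}\mathsf a_{2L}(v).\tag{S.8}
$$

Define $\bar d$ by $\dot{\bar d}=-DV(\theta^{-i})\bar d+f$ and $\bar d(0)=0$. Then $\|\bar d\|\le C/\sqrt n$ on $\mathcal G$. Its propagator $\bar U$ depends only on $S_{-i}$, and its generator is admissible on $\mathcal G_i$. Since $|g_i|_\infty\le K$,
$$
|x_{jr}^\top\bar d_r(t)|\le\frac Kn\sum_q\int_0^t|x_{jr}^\top\bar U_{rq}(t,s)x_{iq}|\,ds .
$$
For $j\ne i$, apply (S.2) to $w=\bar U_{rq}(t,s)^\top x_{jr}$, whose norm is at most $\Gamma_{rq}K\sqrt n$ on $\mathcal G_i$. This gives $\mathsf a_k(\bar d(t))\le C\sqrt{k/n}$ for all $k\ge2$.

Next,
$$
\frac d{dt}(\Delta^i-\bar d)=-\{V(\theta+\Delta^i-\bar d)-V(\theta)\}+\mathcal E(\theta^{-i},-\bar d).
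$$
The braces equal an admissible secant operator applied to $\Delta^i-\bar d$. Use (S.4), with (S.7) for $k=4$ and (S.8) for $k=2L$. For both values of $k$, this gives $\|\sup_t|\Delta^i_r-\bar d_r|\|_k\le C\sqrt k/n$. Since $|x_{jr}|\le K\sqrt n$, we get $\mathsf a_k(\Delta^i(t))\le C\sqrt{k/n}$ for $k\in\{4,2L\}$.

Finally,
$$
\frac d{dt}(\Delta^i-d^i)=-DV(\theta)(\Delta^i-d^i)-\mathcal E(\theta,\Delta^i).
$$
Now (S.4), with (S.7) for $k=2$ and with (S.5) and (S.8) for $k=2L$, proves the first assertion. The bound for $\mathsf a_{2L}(d^i)$ follows from it and the bound for $\Delta^i$. ∎

*Proof of Theorem 4.1.* **Response approximation.** We have
$$
|\ell_i(\theta+d^i)-\ell_i(\theta^{-i})|\le K\sqrt n\sum_r\sup|\partial_r\Phi|\;|d^i_r-\Delta^i_r|.
$$
Lemma S.3 with $k=2$ therefore bounds the first term of the theorem by $C/\sqrt n$.

The response in [1] uses Hessian weights $n/(n-1)$ for $j\ne i$, and forcing
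$$
\frac1{n-1}\Big\{A_i^\top g_i(A_i\theta)-\frac1n\sum_jA_j^\top g_j(A_j\theta)\Big\}.
$$
On $\mathcal G$, its generator is admissible, and its generator and forcing both differ from ours by at most $C/n$. By (S.4), the responses differ by at most $C/n$. The scores thus differ by at most $C/\sqrt n$.

**Deletion-to-full transfer.** The assumptions give $|\mathsf R(\vartheta)-\mathsf R(\vartheta')|\le K^2\|\vartheta-\vartheta'\|$. By (S.5), $|\mathsf R(\theta^{-i})-\mathsf R_S|\le C/\sqrt n$ on $\mathcal G$.

**Fluctuation.** It remains to bound
$$
\Xi(t)=\frac1n\sum_i\{\ell_i(\theta^{-i})-\mathsf R(\theta^{-i})\}.
$$
In this step, expectations are not restricted to $\mathcal G$. Independence gives $\mathbb E\,\Xi(0)^2\le C/n$.

Let $\psi_z(\vartheta,v)$ be $D\Phi(A_z\vartheta,y)[A_zv]$ minus its $P_0$-mean. Centering does not increase second moments, so the assumptions give
$$
\|\psi(\vartheta,v)\|_{L^2(P_0)}\le C\|v\|,
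$$
$$
\|\psi(\vartheta,v)-\psi(\vartheta',v')\|_{L^2(P_0)}\le C\big(\|v-v'\|+\|v\|\,\|\vartheta-\vartheta'\|\big).
$$
We have $\dot\Xi=n^{-1}\sum_i\xi_i$, where $\xi_i=\psi_{(x_i,y_i)}(\theta^{-i},\dot\theta^{-i})$. For $j\ne i$, define $\xi_i^j$ in the same way with $\theta^{-\{i,j\}}$. Condition on $S_{-i}$ and apply the last two displays. Then use (S.5) on $\mathcal G$ and the crude bound $C\sqrt n$ on its complement. This yields
$$
\mathbb E\xi_i^2\le C,\qquad\mathbb E(\xi_i-\xi_i^j)^2\le C/n+Cn^2e^{-n}\le C/n.
$$
Both $\xi_j$ and $\xi_j^i$ have mean zero given $S_{-j}$, and $\xi_i^j$ is a function of $S_{-j}$. The same holds with $i$ and $j$ exchanged. Hence
$$
|\mathbb E\xi_i\xi_j|=|\mathbb E(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)|\le C/n .
$$
Thus $\mathbb E\,\dot\Xi(t)^2\le C/n$. The inequality $\sup_t|\Xi|\le|\Xi(0)|+\int_0^T|\dot\Xi|\,dt$ completes the proof. ∎

## S.C. Proofs for the probe and risk-curve recovery

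Assume (4.1), and define $\eta\ge0$ by $n\eta^2=\#\{j:\zeta_j\ne0\}$. This count is binomial with mean at most $n\kappa p$. Hence $Y=n\eta^2-2n\kappa p$ satisfies $\mathbb Ee^Y\le1$, and so $\mathbb EY_+^L\le L!\le L^L$. Since $np\ge L$,
$$
(\mathbb E\eta^{2L})^{1/(2L)}\le C\sqrt p.\tag{S.9}
$$
Let $\zeta^{[i]}$ be $\zeta$ with coordinate $i$ set to one, and put $v^i=d^{\zeta^{[i]}}-d^i$.

**Lemma S.4 (Noise at a held-out observation).**
$$
\Big\|\sup_t|A_iv^i|_\infty\Big\|_{2L}\le C\sqrt{pL}.
$$

*Proof.* By (S.6),
$$
\dot v^i=-H^{\zeta^{[i]}}v^i+\frac1n\sum_{j\ne i}\zeta_jA_j^\top b_j^{\mathbf e_i}.
$$
Let $\bar H$ be $H^{\zeta^{[i]}}$ with $\theta^{-i}$ in place of $\theta$, and define
$$
\dot{\bar v}=-\bar H\bar v+\frac1n\sum_{j\ne i}\zeta_jA_j^\top g_j(A_j\theta^{-i}),\qquad\bar v(0)=0 .
$$
Observation $i$ has weight zero in $\bar H$, so $\bar v$ is a function of $(S_{-i},\zeta)$. On $\mathcal G_i$, (S.1) and (S.4) give $\|\bar v\|+\|\dot{\bar v}\|\le C\eta$. Apply (S.2) to $\dot{\bar v}_r$, integrate over time, and use (S.3) and (S.9). This gives
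$$
\Big\|\sup_t|A_i\bar v|_\infty\Big\|_{2L}\le C\sqrt{pL}.
$$

Put $\alpha(t)=\max_{j\ne i}\{|A_j\Delta^i|_\infty+|A_jd^i|_\infty\}$. Lemma S.3 and (S.3) give $\|\alpha(t)\|_{2L}\le C\sqrt{L/n}$. On $\mathcal G$, for $j\ne i$,
$$
\max_r\sum_q\|(\bar H-H^{\zeta^{[i]}})_{rq}\|_{\rm op}\le C\alpha,\qquad
|b_j^{\mathbf e_i}-g_j(A_j\theta^{-i})|_\infty\le K\alpha .
$$
Thus $v^i-\bar v$ solves an equation with generator $H^{\zeta^{[i]}}$ and forcing of norm at most $C\eta\alpha(t)$. It follows that
$$
\sup_t|A_i(v^i-\bar v)|_\infty\le C\sqrt n\,\eta\int_0^T\alpha(t)\,dt .
$$
Since $\eta$ is independent of $S$, the $\|\cdot\|_{2L}$ norm of the right side is at most $C\sqrt{pL}$. ∎

*Proof of Theorem 4.2.* **Bias.** Since $\mathbb P(\zeta_i=1)=p$,
$$
\mathbb E_\zeta\widehat{\mathsf C}_n=\frac1n\sum_i\operatorname{Re}\,\mathbb E_\zeta\,\ell_i(\theta+d^i+v^i).
$$
Fix $i$ and $t$, and put $h=A_i\theta^{-i}$ and $F(u)=\Phi(h+u,y_i)-\Phi(h,y_i)$. With $a=K|u|_\infty$, we have $|F(u)|\le a$ everywhere, and $F$ is holomorphic where $a<1$. Let $P_k$ be its homogeneous Taylor term of degree $k$. Cauchy's estimate on complex lines gives $|P_k(u)|\le a^k$ for all $u$.

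The polynomial $P=\sum_{1\le k<L}P_k$ satisfies the global bound
$$
|F(u)-P(u)|\le(4K|u|_\infty)^L,\qquad u\in\mathbb C^m.\tag{S.10}
$$
Indeed, for $a\le1/2$ the series tail is at most $2a^L$. For $a>1/2$ the left side is at most $a+\sum_{1\le k<L}a^k\le2(2a)^L$.

Put $u^i=A_i(d^i-\Delta^i)$. The polynomial $P$ does not depend on $\zeta$, so Proposition 3.1 gives $\mathbb E_\zeta P(u^i+A_iv^i)=P(u^i)$. By (S.10),
$$
|\mathbb E_\zeta\ell_i(\theta+d^i+v^i)-\ell_i(\theta+d^i)|
\le\mathbb E_\zeta(4K|u^i+A_iv^i|_\infty)^L+(4K|u^i|_\infty)^L .
$$
Lemma S.3 and (S.3) give $\|\sup_t|u^i|_\infty\|_{2L}\le C\sqrt{L/n}\le C\sqrt{pL}$. By Lemma S.4 and Jensen's inequality, the supremum over $t$ of the right side has $\|\cdot\|_2$ norm at most $2(C\sqrt{pL})^L$. This $C$ does not depend on the exponent $c$ in (4.1). For large enough $c$, the bound is at most $2e^{-L}\le2/n$. Averaging over $i$ proves the bias bound.

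**Reduction of the fluctuation.** Let $\Psi_i=\operatorname{Re}\Phi(\cdot,y_i)$, $h_i=A_i(\theta+d^\zeta)$ and $\mathcal I=\{i:\zeta_i=1\}$. At a fixed time $t$, set
$$
Y_i(\zeta)=\frac d{dt}\{\Psi_i(h_i)-\Psi_i(A_i\theta)\},\qquad G(\zeta)=\sum_{i\in\mathcal I}Y_i(\zeta).
$$
The correction in (3.3) vanishes at time zero and has derivative $G/(np)$. Averaging $B$ probes divides its conditional variance by $B$. After integration over time, it suffices to prove
$$
\mathbb E[1_{\mathcal G}\operatorname{Var}_\zeta G]\le Cnp.\tag{S.11}
$$
Let $\zeta'$ be an independent copy of $\zeta$, and let $\zeta^j$ be $\zeta$ with coordinate $j$ replaced by $\zeta'_j$. The Efron–Stein inequality [19, Theorem 3.1] states that
$$
\operatorname{Var}_\zeta G\le\tfrac12\sum_j\mathbb E_{\zeta,\zeta'}\{G(\zeta^j)-G(\zeta)\}^2 .
$$
Put $\mathcal I'=\{i:\zeta'_i=1\}$. We will bound these increments in terms of
$$
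\beta=1+\max_j\sup_{s\le T}|b_j^{\zeta^j}(s)|_\infty,\qquad
Q_r^2=\sum_{i\in\mathcal I\cup\mathcal I'}\big(1+|x_{ir}^\top\dot\theta_r|^2+|x_{ir}^\top\dot d_r^\zeta|^2\big).
$$
All remaining pathwise estimates are on $\mathcal G$.

**Moments of $\beta$ and $Q_r$.** By (S.5), $|A_jd^{\zeta^{[j]}}|_\infty\le C+|A_jv^j|_\infty$. The vectors $\zeta^j$ and $\zeta^{[j]}$ differ only in coordinate $j$. Applying (S.6) with generator $H^{\zeta^j}$ gives
$$
\sup_s\|d^{\zeta^{[j]}}-d^{\zeta^j}\|\le Cn^{-1/2}\sup_s|b_j^{\zeta^{[j]}}|_\infty .
$$
Hence $\beta\le C(1+\max_j\sup_s|A_jv^j|_\infty)$. Lemma S.4, (S.3) and $pL\le1$ now give $\|\beta\|_8\le\|\beta\|_{2L}\le C$.

Write $\dot\theta=\dot\theta^{-i}-\dot\Delta^i$. Then (S.2) and (S.5) give $\|x_{ir}^\top\dot\theta_r\|_4\le C$. The set $\mathcal I\cup\mathcal I'$ is independent of $S$, and its cardinality has second moment at most $C(np)^2$. Also $\|\dot d^\zeta\|\le C\eta$ by (S.1) and (S.4), so $\sum_i|x_{ir}^\top\dot d^\zeta_r|^2\le Cn\eta^2$. With (S.9), these facts give $\|Q_r^2\|_2\le Cnp$. Therefore
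$$
\|\beta^2Q_r\|_2\le\|\beta\|_8^2\,\|Q_r\|_4\le C\sqrt{np}.\tag{S.12}
$$

**Increments of the response.** Let $\delta^j=d^{\zeta^j}-d^\zeta$. By (S.6),
$$
\delta^j_r(t)=\frac{\zeta'_j-\zeta_j}n\sum_q\int_0^tU^\zeta_{rq}(t,s)\,x_{jq}\,b^{\zeta^j}_{jq}(s)\,ds .
$$
The propagator $U^\zeta$ of $H^\zeta$ is the same for all $j$. For any complex vector $w$, apply Minkowski's inequality in $\ell^2(j)$, and then (S.1) to the vectors $U^\zeta_{rq}(t,s)^\top w$. This bounds the first summand in
$$
\sum_j\big(|w^\top\delta^j_r|^2+|w^\top\dot\delta^j_r|^2\big)\le C\beta^2|w|^2/n.\tag{S.13}
$$
For the second summand, insert (S.6). Apply the first bound to the vectors $(H^\zeta_{rq})^\top w$, and apply (S.1) to the forcing.

Inequality (S.13) holds simultaneously for all $w$, so it implies $|\delta_r^j|\le C\beta/\sqrt n$. Put $a_{ij}=A_i\delta^j$, with components $a_{ijr}$. From (S.1), and from (S.13) with $w=x_{ir}$,
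$$
\sum_i|a_{ijr}|^2\le C\beta^2,\qquad\sum_j\big(|a_{ijr}|^2+|\dot a_{ijr}|^2\big)\le C\beta^2.\tag{S.14}
$$

**Increments of $G$.** Assumption 2.2 provides deterministic nonnegative families $c_r$, $c_{rq}$, $c_{rql}$, each with sum at most $K$, such that
$$
|D\Psi_i[a]|\le\sum_rc_r|a_r|,\qquad|D^2\Psi_i[a,a']|\le\sum_{r,q}c_{rq}|a_r||a'_q|,
$$
and likewise for $D^3\Psi_i$. Taylor's formula gives $G(\zeta^j)-G(\zeta)=E_j^{(1)}+E_j^{(2)}+E_j^{(3)}$, where
$$
\begin{aligned}
E_j^{(1)}&=(1\{\zeta'_j=1\}-1\{\zeta_j=1\})\,Y_j(\zeta^j),\\
E_j^{(2)}&=\sum_{i\in\mathcal I}\big\{D\Psi_i(h_i)[\dot a_{ij}]+D^2\Psi_i(h_i)[a_{ij},\dot h_i]\big\},\\
|E_j^{(3)}|&\le\sum_{i\in\mathcal I}\Big\{\sum_{r,q}c_{rq}|a_{ijr}||\dot a_{ijq}|+\sum_{r,q,l}c_{rql}|a_{ijr}||a_{ijq}||\dot h_{il}|\Big\}.
\end{aligned}
$$
We bound the $\ell^2(j)$ norm of each term.

The first term vanishes unless $j\in\mathcal I\cup\mathcal I'$, and
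$$
|Y_j(\zeta^j)|\le\sum_rc_r\big(2|x_{jr}^\top\dot\theta_r|+|x_{jr}^\top\dot d^\zeta_r|+|\dot a_{jjr}|\big).
$$
By (S.14), its norm is at most $C\beta\sum_rc_rQ_r$.

The second term is real-linear in $(\delta^j,\dot\delta^j)$, with coefficients that do not depend on $j$. It equals $\operatorname{Re}\sum_r(w_r^\top\dot\delta^j_r+w_r'^\top\delta^j_r)$, where
$$
w_r=\sum_{i\in\mathcal I}\gamma_{ir}x_{ir},\quad w'_r=\sum_{i\in\mathcal I}\gamma'_{ir}x_{ir},\quad
|\gamma_{ir}|\le c_r,\quad|\gamma'_{ir}|\le\sum_qc_{rq}|\dot h_{iq}|.
$$
By (S.1) and (S.13), its norm is at most $C\beta(\sum_rc_rQ_r+\sum_{r,q}c_{rq}Q_q)$.

For the third term, Cauchy–Schwarz in $i$ and the two bounds in (S.14) give
$$
\sum_j\Big(\sum_{i\in\mathcal I}|a_{ijr}||a_{ijq}||\dot h_{il}|\Big)^2
\le C\beta^2\sum_{i\in\mathcal I}|\dot h_{il}|^2\sum_j|a_{ijq}|^2\le C\beta^4Q_l^2 .
$$
In the same way, $\sum_j(\sum_{i\in\mathcal I}|a_{ijr}||\dot a_{ijq}|)^2\le C\beta^4|\mathcal I|\le C\beta^4Q_q^2$.

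Thus the $\ell^2(j)$ norm of the increments is at most $\sum_r\pi_r\beta^2Q_r$, with deterministic $\pi_r\ge0$ of sum at most $C$. Now (S.12) and the Efron–Stein inequality give (S.11). ∎

*Proof of Theorem 5.1.* Theorems 4.1 and 4.2 give
$$
\Big\|\sup_t|\widehat{\mathsf C}_{n,B}-\mathsf R_S|\Big\|_2\le C\{n^{-1/2}+(Bnp)^{-1/2}\}.
$$
Markov's inequality and Lemma S.1 yield the probability bound. On that event, for every $t$,
$$
\mathsf R_S(\hat t)\le\widehat{\mathsf C}_{n,B}(\hat t)+\mathfrak r\le\widehat{\mathsf C}_{n,B}(t)+\mathfrak r\le\mathsf R_S(t)+2\mathfrak r.\qquad∎
$$

## S.D. Proofs for the models and obstructions

*Proof of Corollary 5.2.* Define the backpropagated quantities
$$
\gamma^{\mathsf D}=\varphi'(u^{\mathsf D},y),\qquad
\gamma^{\ell-1}_b=\sigma'(u_b^{\ell-1})\,\frac1{m_\ell}\sum_aW^\ell_{ab}\gamma^\ell_a .
$$
The component of $g$ for $w_a$ is $\gamma_a^1$, and the component for $W^\ell_{ab}$ is $\gamma_a^\ell\sigma(u_b^{\ell-1})$.

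Boundedness of $\sigma$, linear growth of $\varphi'$ and Grönwall's inequality bound the top-layer weights on $[0,T]$. Since $\sigma$ and $\sigma'$ are bounded on $\mathbb R$, a bound on $\gamma^\ell$ requires bounds only on the layers above $\ell$. Descending through the layers gives $|W^\ell_{ab}|\le Q$ along all full and deleted paths. The constant $Q$ is independent of the sample, $n$, $d_x$ and the widths.

Let $\rho\in(0,1)$. Choose smooth compactly supported real functions $\chi$ and $\chi_0$ such that

- $\chi$ is the identity on $[-Q-1,Q+1]$, and $|\chi|\le Q+2$;
- $\chi_0$ is the identity on $[-\rho,\rho]$, and $|\chi_0|\le2\rho$.

In $g$, apply $\chi$ to each scalar coordinate. Define $\Phi$ on $\mathbb C^m$ by evaluating the network loss after applying $\chi_0$ to all imaginary parts and $\chi$ to the real parts of the scalar coordinates. These changes leave the paths, the responses, $\mathsf R_S$ and $\mathsf C^{\rm LOO}_n$ unchanged. By (S.5), they also leave $\widetilde{\mathsf C}_n$ unchanged on $\mathcal G$ once $n$ exceeds a constant.

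Each layer in (5.1) is an average with bounded weights. By induction, every complex preactivation lies within a width-independent multiple of $\rho$ of its value at zero imaginary parts. Choose $\rho$ so that all preactivations lie in $|\operatorname{Im}u|\le\rho_0/2$. The output is then bounded, and Cauchy's estimates bound the required derivatives of $\sigma$ and $\varphi$. The truncations are inactive within distance $\rho$ of $A_i\theta^{-i}(t)$. Hence Assumption 2.3 holds when $K\ge1/\rho$.

It remains to bound the seminorms. Each truncated coordinate has bounded $[\cdot]_k$ for $1\le k\le3$, and scalar coordinates also have bounded $[\cdot]_0$. Three rules preserve such bounds:

- The seminorm of an average is at most the largest seminorm of its terms.
- Products satisfy $[f_1f_2]_k\le\sum_{j\le k}\binom kj[f_1]_j[f_2]_{k-j}$.
- If an outer function and its first three derivatives are bounded on the range of $f$, the chain rule bounds the seminorms of the composition in terms of $[f]_1,[f]_2,[f]_3$.

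Each $g^{(r)}$, and $\Phi$, is built from $O(\mathsf D)$ nested operations of these kinds. Assumption 2.2 therefore holds with $K$ independent of $n$, $d_x$ and the widths. ∎

*Proof of Corollary 5.3.* The logistic loss is holomorphic on $|\operatorname{Im}h|<\pi$, and its derivatives are bounded on $|\operatorname{Im}h|\le2$. Truncating the imaginary part with $\chi_0$, for $\rho=1$, verifies Assumptions 2.2 and 2.3 with a constant independent of $T$. Convexity allows $\Gamma=e^{KK_0}$, so $\Lambda=O(1+T)$. For small enough $c_1$, the condition $n\ge\Lambda^cL^2$ holds for large $n$, and Theorem 5.1 gives the first claim.

If $\lambda>0$, strong convexity gives $|\dot\theta(t)|\le e^{-\lambda t}|\dot\theta(0)|$, and $|\dot\theta(0)|=O(1)$ on $\mathcal G$. Since $\mathsf R$ is Lipschitz, $\mathsf R_S$ changes by $O(1/n)$ after time $\lambda^{-1}\log n$. ∎

*Proof of Corollary 5.4.* The reweighted fields are predetermined and satisfy Assumption 2.2 with constant $K^2$. Each interpolated path solves its differential equation with the right side evaluated at the last grid time.

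Linear equations of this type still have the representation $v(t)=\int_0^tU(t,s)f(s)\,ds$. Here $U(t,s)$ is the product of the Euler factors $I-\tau H(t_k)$ over the steps that begin in $(s,t]$, with the last step stopped at $t$. Its block norms are dominated entrywise by $\prod(I+\tau N)\le e^{TN}$. Lemma S.2 and (S.4) therefore hold. The weight-decay factors contribute at most $e^{KT}\le\Gamma$ to the bounds on the paths.

The identity (S.6) and the secant identities are algebraic, and $d^\zeta$ is now a polynomial in $\zeta$. Sections S.B and S.C use independence of the observations but never symmetry of the algorithm, and they differentiate paths in time only once. Their proofs thus apply between grid times, and their time integrals are unaffected by the grid points. ∎

*Proof of Proposition 6.1.* Assumption 2.1 holds for independent signs. The other assumptions follow by truncating imaginary parts as above.

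(a) Work on $\mathcal G$, and put $\epsilon_i=t+\int_0^t|x_i^\top\dot\theta|\,ds$. By (S.1), $n^{-1}\sum_i\epsilon_i=O(t)$. For $s\le t$,
$$
g_i(x_i^\top\theta(s))=-y_i+O(\epsilon_i\wedge1),\qquad g_i'(x_i^\top\theta(s))=1+O(\epsilon_i\wedge1).
$$
All propagators on $[0,t]$ are $I+O(t)$, and $|x_i|^2=n$. Variation of constants gives $x_i^\top d^i(s)=s\{-y_i+O(\epsilon_i\wedge1)\}$.

Let $d^{i,\rm IJ}$ be the infinitesimal-jackknife response. The difference $d^i-d^{i,\rm IJ}$ has generator $H^0$ and forcing $n^{-1}x_i\,g_i'(x_i^\top\theta)\,x_i^\top d^i$. Hence
$$
x_i^\top(d^i-d^{i,\rm IJ})(t)=\tfrac12t^2\{-y_i+O(\epsilon_i\wedge1)\}.
$$
Between the evaluation points, the derivative of the loss is $-y_i+O(\epsilon_i\wedge1)$. The mean-value theorem and averaging over $i$ give both expansions. Inconsistency follows from Theorem 4.1.

(b) A fit on $N$ observations equals their input mean at time one. Its inner product with an independent input is $1/N$ times a sum of $nN$ independent signs. Its expected risk is therefore
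$$
\cos(1/N)^{nN}=\exp\{-(n/N)\,\omega(1/N)\},\qquad\omega(u)=-u^{-2}\log\cos u .
$$
On $(0,1]$, the function $\omega$ is increasing and takes values in $[1/2,1]$. Comparing $N=n-k$ with $N=n$, the absolute bias is at least $e^{-1}(1-e^{-k/(2n)})\ge k/(4en)$.

Given the validation sets, the labels contribute a weighted average of at most $Bk$ independent signs. This average has mean zero and variance at least $1/(Bk)$. It is independent of the rest of the error, which is a function of the inputs. The mean squared error is thus at least $\{k/(4en)\}^2+1/(Bk)$. Minimizing over $k>0$ proves the claim. ∎
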